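# PROBABILISTIC COMBINATORIAL OPTIMIZATION WITH $k$-WISE INDEPENDENT COSTS: THE SPANNING TREE BOUND CONVERGES AT RATE $k^{-4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give the edges of the complete graph on $N$ vertices costs that are uniform on $[0,1]$. As $N\to\infty$, the smallest expected cost of the minimum spanning tree over all joint distributions tends to $1$ (Bertsimas, Natarajan, and Teo), whereas independent costs give $\zeta(3)$ (Frieze). We determine, up to constant factors in the remaining gap, how far the first bound improves when every $k$ of the costs are independent. For fixed $k$ and $N\to\infty$, the tight lower bound falls short of $\zeta(3)$ by an amount between two positive constant multiples of $k^{-4}$. The same rate holds for every continuous bounded cost distribution that behaves like a power at the origin. The lower bound comes from low degree polynomials that dominate the survival of a nearly critical branching process. The matching example is a $k$-wise independent random graph of mean degree $1+1/(1000k)$ that becomes a forest after $o(N)$ edge deletions in expectation. We also show that pairwise independence leaves the limiting constants for the assignment, spanning tree, and traveling salesman problems unchanged, while 3-wise independence increases all three.

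**Key words.** combinatorial optimization, probabilistic analysis, limited independence, minimum spanning tree, branching processes

**AMS subject classifications.** 90C27, 60C05, 05C80

## 1. Introduction

We study the expected optimal value of a combinatorial problem whose random costs are only partly independent. Given edge costs $\mathbf c=(c_e)$, the nominal problem is

$$Z^*_{\min}(\mathbf c)=\min_B\sum_{e\in B}c_e. \tag{1.1}$$

Our main case is the spanning tree problem, in which $B$ ranges over the spanning trees of the complete graph on $N$ vertices. We also consider the traveling salesman problem on that graph and the $N\times N$ assignment problem.

If only the marginal distributions of the costs are known, the tight lower bound on $E[Z^*_{\min}(\mathbf c)]$ can be found by the method of Meilijson and Nadas [14]. Bertsimas, Natarajan, and Teo [8] evaluated it asymptotically for these three problems. For spanning trees with uniform costs they obtained the constant $1$, and remarked on how close it is to Frieze's constant $\zeta(3)\approx1.202$ for independent costs [12]. We ask how much of this gap is closed by knowledge of the $k$-dimensional marginals.

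### 1.1. The model of dependence

Throughout, we make the following assumption.

(A) Each cost has the same continuous distribution function $F$, supported in a bounded subset of $[0,\infty)$, with $F(c)\sim\rho c^\alpha$ as $c\downarrow0$ for some $\rho,\alpha>0$.

Uniform costs have $\rho=\alpha=1$. Let $\Theta_k$ be the set of joint distributions with marginals $F$ under which every $k$ costs are independent. The tight lower bound for this class is

$$Z^*_k=\inf_{\mu\in\Theta_k}E_\mu[Z^*_{\min}(\mathbf c)]. \tag{1.2}$$

For fixed $k$, define

$$\underline C_k=\liminf_{N\to\infty}\frac{\rho^{1/\alpha}Z_k^*}{N^{(\alpha-1)/\alpha}},\qquad \overline C_k=\limsup_{N\to\infty}\frac{\rho^{1/\alpha}Z_k^*}{N^{(\alpha-1)/\alpha}}.$$

In this normalization, the result of [8, section 5] is

$$\underline C_1=\overline C_1=C^*_\alpha:=\frac{\alpha}{\alpha+1}\,t_0^{1/\alpha}, \tag{1.3}$$

where $t_0=1$ for assignment and $t_0=2$ for the other two problems. We write $\tilde C_\alpha$ for the corresponding spanning tree constant under full independence, which was computed by Avram and Bertsimas [3]. Thus $\tilde C_1=\zeta(3)$.

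The closest work on limited independence concerns graph properties. Alon and Nussboim [2] proved that $k$-wise independent graphs are connected with high probability in two regimes: $k\ge4$ with edge probability much larger than $N^{-1/2}$, and $k\ge4\log N$ with edge probability at least a large multiple of $(\log N)/N$. The constants above are instead decided at edge probabilities of order $1/N$. Benjamini, Gurel-Gurevich, and Peled [6] showed that on lattices and regular trees, for any fixed $k$ and any density in $(0,1)$, a $k$-wise independent percolation may or may not have an infinite cluster. Vecer [16] showed that the independent spanning tree constants persist under the particular dependence generated by Haar conjugation. We know of no earlier determination of the dependence of (1.2) on $k$.

### 1.2. Contributions

Our results, all for fixed $k$ and $N\to\infty$, are as follows.

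(a) For the spanning tree problem under (A), there are constants $b_\alpha,K_\alpha>0$ such that

$$\tilde C_\alpha-\frac{K_\alpha}{k^4}\ \le\ \underline C_k\ \le\ \overline C_k\ \le\ \tilde C_\alpha-\frac{b_\alpha}{k^4}\qquad\text{for all }k\ge1 \tag{1.4}$$

(Theorems 3.5 and 4.3). The last inequality is proved with distributions that are exactly $k$-wise independent. It therefore limits every lower bound that uses only cross moments of at most $k$ costs at a time.

(b) The mean degree beyond which a $k$-wise independent graph must have a linear expected number of independent cycles is $1+\Theta(1/k)$ (Corollary 4.4).

(c) For each of the three problems under (A), the constant (1.3) remains tight for $k=2$ and strictly increases for $k=3$ (Theorems 5.1 and 5.2).

**Table 1.1.** *Limiting tight lower bounds for uniform costs.*

| Problem | $k=1$ [8] | $k=2$ | $k=3$ | Dependence on $k$ |
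|---|---|---|---|---|
| Spanning tree | $1$ | $1$ | $>1$ | $\zeta(3)-\Theta(k^{-4})$ |
| Assignment | $1/2$ | $1/2$ | $>1/2$ | not determined here |
| Traveling salesman | $1$ | $1$ | $>1$ | not determined here |

*Remark.* In the series $\zeta(3)=\sum j^{-3}$, the $j$th term comes from tree components with $j$ vertices. Truncating after $k$ terms suggests a gap of order $k^{-2}$. Informally, the gap is smaller because $k$-wise independence controls components up to diameter of order $k$, and near criticality these have order $k^2$ vertices.

### 1.3. Structure of the paper

Section 2 reduces the lower bound to an extremal problem for polynomials on rooted trees, and section 3 bounds the value of that problem. Section 4 constructs the matching distributions. Section 5 treats $k=2$ and $k=3$ for all three problems, and section 6 lists open questions.

## 2. General approach

Sections 2–4 concern spanning trees. The letters $K$ and $b$ denote positive absolute constants that may change from line to line.

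### 2.1. Scaling and standard facts

Give edge $e$ the *label* $s_e=NF(c_e)$, which is uniform on $[0,N]$, and put $\psi_N(s)=(\rho N)^{1/\alpha}F^{-1}(s/N)$. By (A), $\psi_N$ is increasing, converges locally uniformly to $s^{1/\alpha}$, and is bounded by a fixed multiple of $s^{1/\alpha}$.

Let $G_s$ be the graph of edges with label at most $s$. For a graph $G$, let $e(G)$ and $\kappa(G)$ be its numbers of edges and components. Its number of independent cycles is $\operatorname{cyc}(G)=e(G)-N+\kappa(G)$. A minimum spanning tree $B$ has $\kappa(G_s)-1$ labels above $s$, so its normalized cost is

$$V=\frac1N\sum_{e\in B}\psi_N(s_e)=\frac1N\int_0^N(\kappa(G_s)-1)\,d\psi_N(s). \tag{2.1}$$

Let $\mathrm{GW}(t)$ be the Galton–Watson tree with Poisson offspring of mean $t$, and let $E_t$ denote expectation for it. Its survival probability is $\theta=\theta(t)$, and $\eta=1-\theta$ satisfies $\eta=e^{-t\theta}$. We have $\theta=0$ for $t\le1$. For $t=1+\varepsilon>1$, the expansion $t=1+\theta/2+\theta^2/3+\cdots$ gives $\theta\le2\varepsilon$, and also $\theta\ge\varepsilon$ if $\varepsilon\le1/4$. Moreover $t\eta<1$, and $t\eta=1-\varepsilon+O(\varepsilon^2)$. Hence there is an absolute $\gamma\in(0,1]$ such that

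$$t\eta\le e^{-\gamma\varepsilon}\qquad(0<\varepsilon\le1). \tag{2.2}$$

For an edge $xy$ of a graph, the *branch* $T(x,y)$ is the rooted tree of nonbacktracking walks that begin with the step from $x$ to $y$. The root is that one-step walk, and the children of a walk are its one-step extensions. If $xy$ lies on a cycle, then $T(x,y)$ and $T(y,x)$ are both infinite. If both are finite, the component of $xy$ is a tree. Write $T_h(x,y)$ for the branch cut at depth $h$. The *$h$-type* of $xy$ is the unordered pair $\{T_h(x,y),T_h(y,x)\}$, taken up to rooted isomorphism.

We use three standard facts about the independent random graph $G(N,t/N)$ with $t$ fixed; see [11] and [13, Chapter 2].

(R1) For fixed $\ell$, the expected number of connected subgraphs that have at most $\ell$ edges and contain a cycle is $O(1)$.

(R2) For any set of $h$-types, the number of edges with type in the set, divided by $tN/2$, converges in $L^1$. The limit is the probability that two independent $\mathrm{GW}(t)$ trees, cut at depth $h$, form a pair in the set.

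(R3) $E\kappa/N\to\eta-t\eta^2/2=\frac12\int_t^\infty(1-\theta(s)^2)\,ds$. In particular, $\frac12\int_0^\infty(1-\theta^2)\,ds=1$ and $E\operatorname{cyc}/N\to\frac12\int_0^t\theta^2\,ds$.

For independent labels, a union bound over components with at most $N/2$ vertices gives $E\kappa(G_s)-1\le KNe^{-s/2}$. Together with (R3) and (2.1), this gives the known constant in the form (cf. [1, 3])

$$\tilde C_\alpha=\frac12\int_0^\infty s^{1/\alpha}(1-\theta^2)\,ds=1+\frac12\int_0^\infty(s^{1/\alpha}-1)(1-\theta^2)\,ds. \tag{2.3}$$

### 2.2. Reduction to polynomials on trees

Probabilities under $k$-wise independence can be bounded by dominating polynomials of degree $k$; see [5, 6]. We use a version of this principle for rooted trees, which are always assumed locally finite.

For a finite rooted tree $H$, let $X_H(T)$ count the injective root-preserving homomorphisms from $H$ to $T$. Then $E_tX_H=t^{e(H)}$. A *polynomial of degree at most $m$* is a real linear combination of the $X_H$ with $e(H)\le m$.

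Classifying pairs of embeddings by their overlap shows that a product of polynomials is a polynomial, of degree at most the sum of the degrees. Also, let $T_v$ be the subtree of descendants of $v$ and let $|v|$ be the depth of $v$. If $u$ has degree at most $m$, then $\sum_{|v|=d}u(T_v)$ has degree at most $m+d$.

Call a polynomial $u$ *admissible* if $u\ge0$ on all trees and $u\ge1$ on all infinite trees. Define

$$\sigma_m(t)=\inf\{E_tu:\ u\text{ admissible of degree at most }m\}.$$

Clearly $\theta\le\sigma_m\le1$, and $\sigma_m$ is nonincreasing in $m$.

**Lemma 2.1.** *The function $\sigma_m(t)$ is nondecreasing in $t$.*

*Proof.* Let $t<t'$. Form $T'$ from $T$ by giving each vertex a Poisson$(t'-t)$ number of new children, each the root of an independent $\mathrm{GW}(t')$ tree. If $T$ is $\mathrm{GW}(t)$, then $T'$ is $\mathrm{GW}(t')$.

Classify the embeddings of $H$ in $T'$ by the rooted subtree $H_0\subseteq H$ that is mapped into $T$. This expresses $E[X_H(T')\mid T]$ as a linear combination of the $X_{H_0}(T)$. So if $u$ is admissible of degree at most $m$, then so is $\bar u(T)=E[u(T')\mid T]$, and $E_t\bar u=E_{t'}u$. ∎

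For $k\ge2$ the labels are almost surely distinct, so $B$ is unique. Let $\pi_N(s)$ be the average over all edges $e$ of $P(e\in B\mid s_e=s)$.

**Lemma 2.2.** *Let $m\ge1$ and $k\ge2m+1$. For any sequence of $k$-wise independent label distributions,*

$$\liminf_{N\to\infty}\pi_N(s)\ge1-\sigma_m(s)^2\quad\text{for almost every }s>0.$$

*Proof.* Let $u$ be admissible of degree at most $m$, and condition on $s_{xy}=s$. If $xy\notin B$, then $xy$ lies on a cycle of $G_s$. Taking branches in $G_s$, we get

$$\mathbb I\{xy\notin B\}\le u(T(x,y))\,u(T(y,x)).$$

Let $H,H'$ have at most $m$ edges each, and form a tree $J$ by joining their roots with an edge. The product $X_H(T(x,y))X_{H'}(T(y,x))$ counts the homomorphisms $J\to G_s$ that send the two roots to $y$ and $x$ and are *locally injective*, that is, injective on the neighbors of each vertex.

Consider such a map into the complete graph, with an image having $v$ vertices and $l$ edges. Since $l\le k$, the image lies in $G_s$ with conditional probability $(s/N)^{l-1}$. There are $O(N^{v-2})$ maps with $v$ image vertices. A locally injective map from a tree to a tree is injective. Hence the noninjective maps have $l\ge v$ and contribute $O(1/N)$ in total. The injective maps contribute $s^{e(H)+e(H')}+O(1/N)$.

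By bilinearity, $\limsup(1-\pi_N(s))\le(E_su)^2$ for almost every $s$. Apply this to a countable dense set of admissible polynomials of degree at most $m$. ∎

**Theorem 2.3.** *Under* (A), *for $m\ge1$ and $k\ge2m+1$,*

$$\underline C_k\ge\tilde C_\alpha-\frac12\int_1^\infty(s^{1/\alpha}-1)\big(\sigma_m(s)^2-\theta(s)^2\big)\,ds.$$

*Proof.* Since $B$ has exactly $N-1$ edges,

$$EV=\frac{N-1}N\Big(\psi_N(1)+\frac12\int_0^N\big(\psi_N(s)-\psi_N(1)\big)\pi_N(s)\,ds\Big).$$

On $[0,1]$ use $\pi_N\le1$. On $[1,\infty)$ use Lemma 2.2 and Fatou's lemma. Then compare with (2.3). ∎

## 3. Polynomial bounds on survival

We now show that $\sigma_m(1+\varepsilon)$ is close to $\theta(1+\varepsilon)$ once $m$ is large compared with $1/\varepsilon$. Approximation in $L^2$ need not yield dominating polynomials of comparable degree [6, section 4.7]. We therefore also control a second, size-biased norm.

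### 3.1. The nearly critical range

Let $t=1+\varepsilon$ with $0<\varepsilon\le1$. Write $\|\cdot\|$ for the $L^2$ norm under $\mathrm{GW}(t)$ and $Y_d$ for the size of generation $d$.

**Lemma 3.1.** *There is an absolute integer $L$ such that, for every $d\ge1$, some polynomial $f$ of degree at most $Ld$ depends only on the tree cut at depth $d$ and satisfies*

$$\|f\|\le\sqrt\theta+2\sqrt\varepsilon\,e^{-\varepsilon d},\qquad \big\|(1-f)\sqrt{Y_d}\big\|\le3e^{-\gamma\varepsilon d/2}.$$

*Proof.* For $z\in\mathbb C$, define

$$\Phi_0(z;T)=\theta,\qquad \Phi_{j+1}(z;T)=1-\eta^{1-z}\prod_{|v|=1}\big(1-z\Phi_j(z;T_v)\big). \tag{3.1}$$

Then $\Phi_d(1)=1-\eta^{Y_d}$ is the conditional probability of survival given the first $d$ generations. The recursion applies to this function a noise operator in the sense of [7], with a complex parameter.

The function $\Phi_d$ is entire in $z$. When the product in (3.1) is expanded, each selected edge carries a factor $z$. By induction, $\Phi_d(z)=\sum_i\phi_iz^i$, where $\phi_i$ is a polynomial of degree at most $i$ that depends only on the tree cut at depth $d$.

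*Step 1: The second moment.* We use the Poisson formula $E\prod_{|v|=1}g(T_v)=\exp(t(Eg-1))$. It shows inductively that $\Phi_j$ has finite moments and that $E\Phi_j=\theta$ for every $z$. With $g_j=E|\Phi_j|^2$, it also gives $E|1-\Phi_{j+1}|^2=\eta^2e^{t|z|^2g_j}$. Equivalently,

$$g_{j+1}=\theta-\eta+\eta^2e^{t|z|^2g_j}.$$

Set $a=\gamma/16$ and $y=ae^{\gamma\varepsilon/2}\le\gamma/8$, and define $\lambda>1$ by $\lambda^2=(1+y)/(1+a)$. Then

$$1+a\gamma\varepsilon/4\le\lambda^2\le1+\varepsilon.$$

We claim that $g_j\le(1+a)\theta$ whenever $|z|=\lambda$. This holds for $j=0$. If it holds for $j$, then (2.2) and $t\theta\le4\varepsilon$ give

$$g_{j+1}\le\theta+\eta(e^{t\theta y}-1)\le\theta+\theta\,(t\eta)\,y\,e^{t\theta y}\le(1+a)\theta.$$

In particular,

$$\|\Phi_j(z)\|^2\le2\theta\qquad(|z|=\lambda,\ j\ge0). \tag{3.2}$$

*Step 2: The size-biased second moment.* Fix $|z|=\lambda$, and let $h_j=t^{-j}E[|\Phi_j|^2Y_j]$. Let $T,T'$ be independent $\mathrm{GW}(t)$ trees, and let $T\oplus T'$ be $T$ with $T'$ attached as an additional subtree of the root. Since the offspring distribution is Poisson,

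$$E[g(T)Y_{j+1}(T)]=tE[g(T\oplus T')Y_j(T')]\qquad(g\ge0).$$

By (3.1), $\Phi_{j+1}(T\oplus T')=U+z(1-U)U'$, where $U=\Phi_{j+1}(T)$ and $U'=\Phi_j(T')$. From $EU=\theta$ and (3.2),

$$E|U|^2\le2\theta,\qquad |E[\bar U(1-U)]|\le\theta,\qquad E|1-U|^2\le1.$$

Expand the square, and apply the Cauchy–Schwarz inequality to $U'$ under the probability density $t^{-j}Y_j(T')$. This gives

$$h_{j+1}\le2\theta+2\lambda\theta\sqrt{h_j}+\lambda^2h_j.$$

Since $2\sqrt{h_j}\le1+h_j$, we obtain $1+h_{j+1}\le(1+8\varepsilon)(1+h_j)$. As $h_0\le1$,

$$\big\|\Phi_d(z)\sqrt{Y_d}\big\|^2\le2e^{9\varepsilon d}\qquad(|z|=\lambda). \tag{3.3}$$

*Step 3: Truncation.* Choose an absolute integer $L$ such that $\lambda^L\ge e^{6\varepsilon}$ for all $0<\varepsilon\le1$, and let $r=Ld$. We use a classical weighted Taylor sum (cf. Babenko [4]):

$$f=\sum_{i<r}\big(1-\lambda^{-2(r-i)}\big)\phi_i.$$

The Poisson kernel $\mathcal P(x)=\sum_{l\in\mathbb Z}\lambda^{-|l|}e^{\mathrm ilx}$ is nonnegative and has mean one. Termwise integration gives

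$$\Phi_d(1)-f=\frac{\lambda^{-r}}{2\pi}\int_0^{2\pi}\Phi_d(\lambda e^{\mathrm ix})\,e^{-\mathrm irx}\,\mathcal P(x)\,dx.$$

By Minkowski's inequality, (3.2), and (3.3),

$$\|\Phi_d(1)-f\|\le\sqrt{2\theta}\,e^{-6\varepsilon d},\qquad\big\|(\Phi_d(1)-f)\sqrt{Y_d}\big\|\le\sqrt2\,e^{-3\varepsilon d/2}.$$

Finally, $\Phi_d(1)$ lies in $[0,1]$ and has mean $\theta$, so $\|\Phi_d(1)\|\le\sqrt\theta$. Differentiating the generating function of $Y_d$ at its fixed point $\eta$ gives

$$E[(1-\Phi_d(1))^2Y_d]\le E[\eta^{Y_d}Y_d]=\eta(t\eta)^d\le e^{-\gamma\varepsilon d}.$$

Both assertions follow from the triangle inequality. ∎

**Lemma 3.2.** *Let $M=2L+1$. For all integers $m\ge0$ and $d\ge1$,*

$$\sqrt{\sigma_{m+Md}(t)}\le\sqrt\theta+3e^{-\gamma\varepsilon d/2}\Big(\sqrt\varepsilon+\sqrt{\sigma_m(t)}\Big).$$

*Proof.* Let $u$ be admissible of degree at most $m$, and set $W=\sum_{|v|=d}u(T_v)$. An infinite, locally finite tree has an infinite subtree $T_v$ at depth $d$, so $W$ is admissible. With $f$ from Lemma 3.1 and $0<\omega<1$, put

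$$u'=\frac{f^2}{\omega}+\frac{(1-f)^2\,W}{1-\omega}.$$

Since $f^2/\omega+(1-f)^2/(1-\omega)\ge1$, the polynomial $u'$ is admissible. Its degree is at most $m+Md$.

Conditioning on the first $d$ generations gives $E[(1-f)^2W]=E[(1-f)^2Y_d]\,Eu$. Hence

$$\inf_\omega Eu'=\Big(\|f\|+\big\|(1-f)\sqrt{Y_d}\big\|\sqrt{Eu}\Big)^2.$$

Apply Lemma 3.1 and take the infimum over $u$. ∎

**Proposition 3.3.** *For $m\ge1$ and $t=1+\varepsilon$ with $0<\varepsilon\le1$,*

$$\sigma_m(t)\le K\Big(\varepsilon+\frac1m\Big),\qquad \sigma_m(t)-\theta(t)\le\frac Km\,e^{-bm\varepsilon}.$$

*Proof.* Choose an integer $d_0$ with $3e^{-\gamma d_0/2}\le1/4$. Put $m_j=2^{j+1}Md_0$ and $x_j=\sigma_{m_j}(1+2^{-j})^{1/2}$. Lemma 3.2 with $d=2^jd_0$, followed by Lemma 2.1, gives

$$x_j\le2\cdot2^{-j/2}+x_{j-1}/4.$$

Since $x_0\le1$, induction yields $x_j\le4\cdot2^{-j/2}$.

If $m\varepsilon\ge2Md_0$, choose $j$ with $\varepsilon\le2^{-j}<2\varepsilon$. Then $m_j\le m$, so $\sigma_m(t)\le32\varepsilon$. For smaller $\varepsilon$, Lemma 2.1 gives $\sigma_m(t)\le64Md_0/m$, a bound that is trivial when $m<2Md_0$. This proves the first inequality, and also the second when $m\varepsilon<2M$.

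If $m\varepsilon\ge2M$, apply Lemma 3.2 with $d=\lfloor m/(2M)\rfloor$ and with $m-Md\ge m/2$ in place of $m$. By the first inequality,

$$\sqrt{\sigma_m(t)}\le\sqrt\theta+K\sqrt\varepsilon\,e^{-bm\varepsilon}.$$

Squaring gives $\sigma_m(t)-\theta\le K\varepsilon e^{-bm\varepsilon}$. The second inequality follows after decreasing $b$. ∎

### 3.2. The lower bound

Away from criticality, inclusion–exclusion suffices.

**Lemma 3.4.** *For each fixed $\beta\ge0$, we have $\int_2^\infty t^\beta(\sigma_m(t)-\theta(t))\,dt=O(m^{-4})$.*

*Proof.* For $t\ge2$ we have $\sigma_m-\theta\le\eta\le e^{-t/2}$. We may therefore assume that $m$ is large and restrict to $2\le t\le r$, where $r=\lfloor m^{1/3}\rfloor$.

Choose an even integer $\ell\in[m/3,m/2]$. Let $S$ range over the subtrees of $T$ that contain the root and have at most $r$ vertices. Let $\partial S$ be the number of edges of $T$ leaving $S$, and put

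$$u=1-\sum_S\sum_{i<\ell}(-1)^i\binom{\partial S}{i}.$$

This is a polynomial of degree at most $r+\ell\le m$. By the Bonferroni inequalities,

$$\mathbb I\{|T|>r\}\le u\le\mathbb I\{|T|>r\}+\sum_S\binom{\partial S}\ell.$$

So $u$ is admissible. The last sum has expectation

$$\sum_{j\le r}\frac{(tj)^{j-1}}{j!}\,\frac{(tj)^\ell}{\ell!}\le r(er)^r\Big(\frac{er^2}{\ell}\Big)^\ell.$$

Also,

$$P(r<|T|<\infty)=\sum_{j>r}e^{-tj}\frac{(tj)^{j-1}}{j!}\le\sum_{j>r}(2/e)^j.$$

Both bounds decay faster than any power of $m$. ∎

**Theorem 3.5.** *For the spanning tree problem under* (A), *there is a constant $K_\alpha$ such that $\underline C_k\ge\tilde C_\alpha-K_\alpha k^{-4}$ for all $k\ge1$.*

*Proof.* We may assume $k\ge3$. Let $m=\lfloor(k-1)/2\rfloor$. By Proposition 3.3, at $t=1+\varepsilon\le2$,

$$\sigma_m^2-\theta^2\le\frac Km\Big(\varepsilon+\frac1m\Big)e^{-bm\varepsilon}. \tag{3.4}$$

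In this range $t^{1/\alpha}-1=O_\alpha(\varepsilon)$. Hence $[1,2]$ contributes $O_\alpha(m^{-4})$ to the integral in Theorem 2.3. By Lemma 3.4, so does $[2,\infty)$. ∎

## 4. A matching construction

We rewire a slightly supercritical random graph so as to remove almost all of its independent cycles, while preserving the count of every subgraph with at most $k$ edges. Re-pairing edges with isomorphic neighborhoods is a known way to preserve local statistics; see Bordenave and Caputo [9] and Mossel and Ross [15]. Here we pair edges on cycles with central edges of tree components.

### 4.1. Switching edges

Call an edge *clean* if it belongs to no connected subgraph that has at most $k$ edges and contains a cycle. A *switching* of a graph $G$ consists of the following data.

(i) A set $R$ of clean edges such that $G-R$ has the same components, as vertex sets, as $G$.

(ii) For each $xy\in R$, a *partner* edge $x'y'$ in a tree component of $G$, with $T_k(x,y)\cong T_k(x',y')$ and $T_k(y,x)\cong T_k(y',x')$. Distinct edges of $R$ have partners in distinct components.

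The switched graph $G'$ is obtained by replacing each pair $xy,\,x'y'$ with the pair $xy',\,x'y$.

**Lemma 4.1.** (a) *The cycles of $G'$ are exactly those of $G-R$, and vertices connected in $G$ are connected in $G'$.*

(b) *Every graph with at most $k$ edges has equally many copies in $G$ and in $G'$.*

*Proof.* By (i), no edge of $R$ lies in a tree component of $G$. To pass from $G-R$ to $G'$, we cut each partner's tree in two and hang the pieces by single edges at $x$ and $y$. These two vertices are connected in $G-R$. This proves (a).

For (b), associate with each arc (oriented edge) of $G$ an arc of $G'$ with the same tail, by

$$(x,y)\mapsto(x,y'),\quad(y,x)\mapsto(y,x'),\quad(x',y')\mapsto(x',y),\quad(y',x')\mapsto(y',x),$$

and by the identity on all other arcs. We claim that associated arcs have isomorphic branches to depth $j$, for every $j\le k$.

This is trivial for $j=0$. For an unswitched arc, the inductive step is immediate. For the arc $(x,y')$ of $G'$, the continuing arcs are those associated with the arcs of $G$ that leave $y'$, other than $(y',x')$. By induction, its branch to depth $j$ is isomorphic to the branch $T_j(x',y')$ of $G$, and hence to $T_j(x,y)$. The other three cases are symmetric.

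It follows that every tree $H$ with at most $k$ edges has equally many locally injective homomorphisms into $G$ and into $G'$.

Next, $G$ and $G'$ have the same connected subgraphs that contain a cycle and have at most $k$ edges. Such a subgraph of $G$ avoids $R$ and all tree components, so it lies in $G'$. Conversely, suppose such a subgraph of $G'$ contains a new edge. Take a cycle in it and a shortest path within it from the cycle to an endpoint of one of its new edges. The cycle and path lie in $G-R$, and the path ends at an endpoint of some $xy\in R$. Adding $xy$ to them contradicts cleanness.

A locally injective homomorphism of $H$ that is not injective has an image containing a cycle. These maps are therefore the same for $G$ and $G'$. Subtracting them proves (b) for trees, and so (b) holds for all connected graphs.

Finally, the number of homomorphisms from a graph is the sum of the numbers of injective homomorphisms from its quotients. Hence homomorphism counts agree for connected graphs with at most $k$ edges. They multiply over components, so they agree for all graphs with at most $k$ edges. Möbius inversion over quotients completes the proof. ∎

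**Proposition 4.2.** *Let $k\ge1$, $\varepsilon=1/(1000k)$, $t=1+\varepsilon$, and $G=G(N,t/N)$. Using auxiliary randomness, one can choose a switching of $G$ with $E\operatorname{cyc}(G-R)=o(N)$.*

*Proof.* Call an edge *light* if each of its two branches has at most $16k$ vertices at depth $k$. Mark each light edge independently with probability $q=3\varepsilon$.

*Step 1: The unmarked graph is almost a forest.* Fix $\ell=2kr$. Conditional on the presence of a given path $v_0,\dots,v_\ell$, its neighborhood converges in distribution to that path with independent $\mathrm{GW}(t)$ trees rooted at the $v_i$. The expected number of directed unmarked paths of length $\ell$ is therefore

$$(1+o(1))\,Nt^\ell\,E(1-q)^\Lambda,$$

where $\Lambda$ counts the light path edges in the limiting tree.

Each branch of a path edge has at most $1+kt^k\le4k$ vertices at depth $k$ in expectation. By Markov's inequality, each path edge is light with probability at least $1/2$.

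Whether $v_{i-1}v_i$ is light depends only on the trees at those $v_j$ with $i-k\le j\le i+k-1$. These events are thus independent within each residue class of $i$ modulo $2k$. Hölder's inequality over the $2k$ classes gives

$$t^\ell E(1-q)^\Lambda\le\Big(e^{2k\varepsilon}\,\frac{1+e^{-2kq}}2\Big)^r=\big(e^{-0.001}\cosh0.003\big)^r,$$

which tends to zero as $r\to\infty$.

An edge on an unmarked cycle either lies on a cycle of length at most $\ell$ or begins an unmarked path of length $\ell$. By (R1), letting $N\to\infty$ and then $r\to\infty$, the expected number of such edges is $o(N)$. Let $R_0$ be the set of marked edges that lie on cycles of $G$. All cycles of $G-R_0$ are unmarked, so

$$E\operatorname{cyc}(G-R_0)=o(N). \tag{4.1}$$

*Step 2: The number of partners needed.* Fix a light $k$-type $\tau$, whose two trees have $w,w'\le16k$ vertices at depth $k$. Let $\nu(\tau)$ be its limiting probability in (R2). We measure edge counts in units of $tN/2$.

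An edge of $R_0$ is marked, and both of its branches reach every depth $h$. Apply (R2) and let $h\to\infty$. Up to an error tending to zero in $L^1$, the count of edges of type $\tau$ in $R_0$ is at most

$$q\,\nu(\tau)(1-\eta^w)(1-\eta^{w'})\le q\theta^2ww'\nu(\tau)\le12\varepsilon^3ww'\nu(\tau). \tag{4.2}$$

In particular, we may assume $w,w'\ge1$.

*Step 3: The number of partners available.* Call an edge *central* if its two branches are finite and have equal height. A central edge lies in a tree component, and a tree has at most one central edge.

Let $a_j=P(Y_j>0)$ under $\mathrm{GW}(t)$, and let $\delta_j=a_j-a_{j+1}$. The tallest of $w$ independent such trees has height exactly $j$ with probability

$$p_j(w)=(1-a_{j+1})^w-(1-a_j)^w\ge w\delta_j(1-wa_j).$$

By (R2), for any finite set $I$ of indices, the count of central edges of type $\tau$ is asymptotically at least $\nu(\tau)\sum_{j\in I}p_j(w)p_j(w')$.

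The sequence $a_j$ satisfies $a_{j+1}=1-e^{-ta_j}$ and decreases from $1$ to $\theta\le2\varepsilon$. Take $I=\{j:10\varepsilon\le a_j\le30\varepsilon\}$. The first term that is at most $30\varepsilon$ is at least $1-e^{-30\varepsilon}\ge20\varepsilon$. Hence $\sum_{j\in I}\delta_j\ge10\varepsilon$. For $j\in I$,

$$\delta_j\ge-\varepsilon a_j+\frac{(ta_j)^2}2-\frac{(ta_j)^3}6\ge\frac{a_j^2}3\ge\frac{100\varepsilon^2}3,$$

and $wa_j,\,w'a_j\le480k\varepsilon<1/2$. Consequently,

$$\nu(\tau)\sum_{j\in I}p_j(w)p_j(w')\ge\frac{ww'\nu(\tau)}4\sum_{j\in I}\delta_j^2\ge80\varepsilon^3ww'\nu(\tau). \tag{4.3}$$

*Step 4: The switching.* For each light type, pair as many clean edges of $R_0$ as possible with distinct central edges of that type. Let $R_1\subseteq R_0$ be the set of paired edges.

By (R1), (4.2), and (4.3), each type leaves $o(N)$ edges of $R_0$ unpaired in expectation. By (R2), finitely many types account for all but an arbitrarily small fraction of the edges. Thus $E|R_0\setminus R_1|=o(N)$, and (4.1) gives $E\operatorname{cyc}(G-R_1)=o(N)$.

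Now return edges of $R_1$ to $G-R_1$ one at a time, each joining two current components, until the components of $G$ are restored. This creates no cycle. The edges not returned form the required set $R$. ∎

### 4.2. The cost distribution

**Theorem 4.3.** *For the spanning tree problem under* (A), *there is a constant $b_\alpha>0$ such that $\overline C_k\le\tilde C_\alpha-b_\alpha k^{-4}$ for all $k\ge1$.*

*Proof.* Start with independent labels, and take $\varepsilon,t$ as in Proposition 4.2. Choose the switching of $G=G_t$ using only $G$ and the auxiliary randomness. For each $xy\in R$, exchange the labels of $xy$ and $xy'$, and exchange those of $x'y'$ and $x'y$. Let $G'_s$ and $V'$ refer to the new labels, so that $G'_t=G'$.

Given $G'$, the new labels are independent, uniform on $[0,t]$ on its edges and uniform on $[t,N]$ elsewhere. Apply a uniformly random permutation to the vertices, which does not change $V'$. By Lemma 4.1(b), any prescribed $l\le k$ edges are then all present with probability exactly $(t/N)^l$. By inclusion–exclusion, the edge indicators are $k$-wise independent. Hence the labels are $k$-wise independent and uniform, and the corresponding cost distribution belongs to $\Theta_k$.

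We compare costs before the permutation. For $s>t$, the endpoints of every edge of $G_s$ are connected in $G'_s$. Indeed, such an edge belongs to $G$, belongs to $G'$, or has kept its label, and Lemma 4.1(a) handles the first case. So $\kappa(G'_s)\le\kappa(G_s)$.

For $s\le t$, the graphs $G_s$ and $G'_s$ have equally many edges, and the cycles of $G'_s$ are those of $G_s-R$. Therefore

$$\kappa(G_s)-\kappa(G'_s)\ge\big[\operatorname{cyc}(G_s)-\operatorname{cyc}(G-R)\big]^+.$$

Let $t_1=1+\varepsilon/2$. By (2.1),

$$V-V'\ge\big(\psi_N(t)-\psi_N(t_1)\big)\,\frac{\operatorname{cyc}(G_{t_1})-\operatorname{cyc}(G-R)}N.$$

By (R3), $E\operatorname{cyc}(G_{t_1})/N\to\frac12\int_1^{t_1}\theta^2\,ds\ge\varepsilon^3/48$. Proposition 4.2 now gives

$$\overline C_k\le\limsup_{N\to\infty}EV'\le\tilde C_\alpha-\big(t^{1/\alpha}-t_1^{1/\alpha}\big)\frac{\varepsilon^3}{48}\le\tilde C_\alpha-\frac{b_\alpha}{k^4}.\qquad∎$$

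Theorems 3.5 and 4.3 prove (1.4). The same arguments locate the appearance of cycles. Let $t^*_k$ be the supremum of those $t$ for which some sequence of random graphs on $N$ vertices has $k$-wise independent edges of probability $t/N$ and satisfies $\liminf E\operatorname{cyc}/N=0$.

**Corollary 4.4.** *For all $k\ge3$, we have $1+\dfrac1{1000k}\le t^*_k\le1+\dfrac Kk$.*

*Proof.* The randomly permuted graph $G'$ gives the first inequality.

For the second, take any sequence of $k$-wise independent graphs with edge probability $t/N$, where $t>1$. Assign conditionally independent uniform labels in $[0,t]$ to the edges and in $[t,N]$ to the nonedges. These labels are $k$-wise independent, and $E\kappa(G_t)-1=\frac{N-1}2\int_t^N\pi_N\,ds$. With $m=\lfloor(k-1)/2\rfloor$, Lemma 2.2 and (R3) give

$$\liminf_{N\to\infty}\frac{E\operatorname{cyc}(G_t)}N\ge\frac12\int_1^t\theta^2\,ds-\frac12\int_1^\infty(\sigma_m^2-\theta^2)\,ds.$$

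The first term is at least $b\min\{(t-1)^3,\,t-1\}$. The second is $O(k^{-3})$, by (3.4) and Lemma 3.4. The difference is positive for $t>1+K/k$. ∎

For $k\le2$ the same bounds hold, since the construction still applies and $\operatorname{cyc}(G)\ge e(G)-N$ gives $t_k^*\le2$.

## 5. Pairwise and 3-wise independence

We return to all three problems, with $t_0$ and $C^*_\alpha$ as in (1.3). Let $n$ be the number of edges of the underlying complete or complete bipartite graph, so that $N^2/n\to t_0$.

**Theorem 5.1.** *For each of the three problems under* (A), *$\underline C_2=\overline C_2=C^*_\alpha$.*

*Proof.* By (1.3), only the upper bound needs proof. Fix $0<\delta<1/10$, let $N$ be large, and put $p=(1+\delta)N/n$. Let $B_0$ be a fixed perfect matching in the assignment case and a fixed Hamilton cycle otherwise. It has $N$ edges and contains a feasible solution.

Choose an integer random variable $Q\in[\delta N/2,\,2\delta N]$ with mean $\delta N$ and variance $np(1-p)$. Such a law is a mixture of two laws with this mean, one of variance at most $1/4$ and one of variance of order $N^2$.

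Form $A$ by adding $Q$ new edges to $B_0$, arranged as either a matching or a star according to an independent coin. The first two moments of $|A|$ are those of independent sampling with probability $p$.

Now count pairs of adjacent edges. Under independent sampling, their expected number is asymptotic to $t_0(1+\delta)^2N$. The matching option gives fewer: at most $4\delta N$ in the bipartite case and at most $(1+8\delta)N$ otherwise. The star option gives order $N^2$. We can therefore bias the coin so that the expectation is matched exactly. The expected number of disjoint pairs is then matched as well.

Apply a uniformly random automorphism of the underlying graph, including the exchange of sides in the bipartite case. This group is transitive on edges, on adjacent pairs, and on disjoint pairs. So the edge indicators of $A$ become pairwise independent with mean $p$.

Assign conditionally independent uniform labels in $[0,Np]$ on $A$ and in $[Np,N]$ elsewhere. These labels are pairwise independent and uniform. Using the image of $B_0$ gives

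$$\overline C_2\le\lim_{N\to\infty}\frac1{Np}\int_0^{Np}\psi_N(s)\,ds=(1+\delta)^{1/\alpha}C^*_\alpha.$$

Let $\delta\downarrow0$. ∎

**Theorem 5.2.** *For each of the three problems under* (A), *$\underline C_3>C^*_\alpha$.*

*Proof.* Let $A=G_{t_0}$, let $B$ be an optimal solution, and put $\Delta_e=\psi_N(s_e)-\psi_N(t_0)$. Then

$$\sum_{e\in B}\psi_N(s_e)=|B|\,\psi_N(t_0)+\sum_{e\in A}\Delta_e+\sum_{e\in A\triangle B}|\Delta_e|.$$

The first two terms on the right have total expectation $(C^*_\alpha+o(1))N$.

Suppose that $\underline C_3=C^*_\alpha$. Then, along some sequence of 3-wise independent distributions, the last term has expectation $o(N)$. For every $\delta>0$, the expected number of labels within $\delta$ of $t_0$ is $O(\delta N)$. It follows that $E|A\triangle B|=o(N)$.

Let $D_v$ be the degree of $v$ in $A$, and let $D$ be the degree of a uniformly random vertex. The first three moments of $D$ converge to those of a Poisson$(t_0)$ variable.

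For the assignment and traveling salesman problems, every vertex has degree $t_0$ in $B$. Thus $D\to t_0$ in probability. Since $ED^3$ is bounded, $\operatorname{Var}D\to0$, a contradiction.

For the spanning tree problem, $E\kappa(A)\le1+E|B\setminus A|=o(N)$, so $P(D=0)\to0$. The limiting moments are $2,6,22$, and therefore

$$E[(D-1)(D-4)^2]\to22-9\cdot6+24\cdot2-16=0.$$

This cubic vanishes at $1$ and $4$ and is at least $D/2$ at every other positive integer. Hence $E[D\,\mathbb I\{D\notin\{1,4\}\}]\to0$. Since $ED\to2$, we get $P(D=1)\to2/3$.

An edge between two leaves is a component of $A$. So, in expectation, all but $o(N)$ leaves are adjacent to vertices of degree four, and

$$E\sum_{xy\in A}(D_x-D_y)^2\ge(6-o(1))N.$$

But this sum is a polynomial of degree three in the edge indicators. With $p=2/N$, its expectation is $np\cdot2(N-2)p(1-p)=(4+o(1))N$, again a contradiction. ∎

## 6. Conclusions and extensions

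Under (A), the asymptotic bounds of [8] gain nothing from pairwise independence and begin to improve at $k=3$. For spanning trees, no fixed $k$ recovers the independent constant, and the remaining gap has order exactly $k^{-4}$.

Several questions remain. We have not shown that $\underline C_k=\overline C_k$ for $k\ge3$, or that $k^4(\tilde C_\alpha-\underline C_k)$ converges. We have also not determined the corresponding rates for the assignment and traveling salesman problems.

Finally, our proofs keep $k$ fixed. Formally setting $k=N^{1/3}$ in (1.4) gives a gap of order $N^{-4/3}$, which is the order of the critical window correction to $\zeta(3)$ found by Cooper, Frieze, Ince, Janson, and Spencer [10]. It would be interesting to know whether, for uniform costs, the gap between $Z^*_k$ and the independent expectation remains of order $k^{-4}$ up to that scale.
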